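# Clustering Noisy Signed Networks under Arbitrary Sampling: A Square-Root Law for Weak Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a weakly balanced signed network, the nodes form groups with positive ties inside and negative ties between. We study exact recovery of these groups when signs are observed on an arbitrary graph with $n$ nodes and are flipped independently with a common probability $\epsilon<1/2$. Call a group *cohesive* if every split of it is crossed by at least $K\sqrt{\partial}\,\log n/(1-2\epsilon)$ observed edges, where $K$ is a constant and $\partial$ is the smaller of the numbers of observed edges leaving the two sides. We give a randomized polynomial-time algorithm that, with high probability, recovers every cohesive group and never joins nodes of different groups. It needs neither the number of groups nor $\epsilon$, and it assumes nothing about the other groups. Under the planted clique hypothesis, the square root cannot be replaced by a smaller power, even for three groups and polylogarithmic degrees. We also consider nodes that are assigned to groups independently, each group having probability at least $\sigma$. Given $\sigma$ and $\epsilon$, all groups can then be recovered in polynomial time on every graph with vertex connectivity at least $K\sigma^{-4}(1-2\epsilon)^{-2}\log^3 n$.

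## 1 Introduction

Many social networks record hostility as well as friendship. The theory of weak balance (Davis, 1967) predicts that such a network divides into mutually antagonistic groups. Finding these groups is the *clustering* problem. Its solution also gives the sign of every unobserved pair, which is the *sign prediction* problem.

Chiang, Hsieh, Natarajan, Tewari and Dhillon (2013) approached both problems through low rank matrix completion. They proved that $O(\tau^4 n\log^2 n)$ signs suffice when the smallest group has $n/\tau$ nodes. Their theorem requires uniform sampling, no noise, and a bounded number of groups. They pointed out that real networks are not sampled uniformly, and they examined noise and power-law sampling by experiment. This leaves a basic question: on which observation graphs can the groups be recovered efficiently from noisy signs?

The difficulty is particular to weak balance. With two groups, a negative edge says as much as a positive one. With many groups it says little, while noise turns a fixed fraction of the negative edges into false friendships. If $\partial$ edges leave a set of nodes, the number of false friendships among them can fluctuate on the order of $\sqrt\partial$. We show that it is enough for the true friendships to exceed this fluctuation by a logarithmic factor, at every scale from a single node to half a group.

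Write $\theta=1-2\epsilon$, where $\epsilon$ is the common probability with which signs are independently flipped. Our contributions are as follows.

- **A square-root law for arbitrary graphs.** One polynomial-time algorithm, given only the signed graph, recovers with high probability every group that is cohesive in the sense above (Theorem 6). The graph may depend on the groups. There is no spectral gap assumption, and the other groups may be tiny or disconnected.
- **Consequences for sampling models.** Under uniform sampling, $O(\tau^2n\log^2n/\theta^2)$ noisy signs suffice for any number of groups. Expected degrees of the same order suffice under power-law and spatial sampling (Corollary 7).
- **Recovery from connectivity alone.** If nodes are assigned to groups independently, each group having probability at least $\sigma$, then vertex connectivity $O(\log^3n/(\theta^2\sigma^4))$ suffices, given $\theta$ and $\sigma$ (Theorem 9).
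- **Optimality of the exponent.** Under the planted clique hypothesis, no polynomial-time algorithm can replace $\sqrt\partial$ by $\partial^{1/2-\eta}$ for a fixed $\eta>0$ (Theorem 10).

The paper proceeds from local to global. Section 2 sets up the model. Section 3 shows how to identify many friendships without making a mistake. Section 4 repeats this step across scales to recover whole groups, and Section 5 treats random groups. Section 6 gives the lower bound. Sections 7 and 8 discuss related work and open questions.

## 2 Signed Networks and Weak Balance

### 2.1 The Observation Model

Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $V$ be partitioned into unknown *groups*. An edge is *friendly* if its ends lie in the same group, and *hostile* otherwise. For each edge $e$ we observe a sign $y_e\in\{\pm1\}$. The signs are independent, with
$$\mathbb E\,y_e=\theta\ \text{ for friendly } e,\qquad \mathbb E\,y_e=-\theta\ \text{ for hostile } e,$$
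where $\theta=1-2\epsilon\in(0,1]$.

A set of nodes is *pure* if it lies inside one group. Let $e(S,T)$ be the number of edges between disjoint sets $S$ and $T$, and let $\partial S=e(S,V\setminus S)$. A *split* of a set is a partition of it into two nonempty parts.

Logarithms are natural, and $K,K_0,K_1$ are sufficiently large absolute constants. We assume that $n$ exceeds an absolute constant. For smaller $n$, enlarging $K$ and $K_0$ makes the recovery statements trivial.

### 2.2 Cohesive Groups

**Definition 1 (Cohesive group).** A group $C$ is *$\Lambda$-cohesive* if every split $(S,T)$ of $C$ satisfies
$$e(S,T)\ \ge\ \Lambda\sqrt{\min(\partial S,\partial T)}.$$

Both $\partial S$ and $\partial T$ are at least $e(S,T)$. Hence every split of a $\Lambda$-cohesive group satisfies
$$e(S,T)\ge\Lambda^2. \tag{1}$$

Our algorithms divide the edges into random samples, so we need the following standard consequence of cut counting.

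**Lemma 2 (Splits under sampling).** *Suppose that pairs of nodes become edges independently, and let $\bar e$ and $\bar\partial$ denote expected counts. Let $C$ be a set all of whose splits have $\bar e(S,T)\ge200\log n$. With probability at least $1-n^{-5}$, every split of $C$ has $e(S,T)\ge\bar e(S,T)/2$, $\partial S\le2\bar\partial S$ and $\partial T\le2\bar\partial T$.*

**Proof.** Since $\bar\partial S,\bar\partial T\ge\bar e(S,T)$, Chernoff's bound shows that each inequality fails with probability at most $\exp(-\bar e(S,T)/8)$. A weighted graph on at most $n$ nodes with minimum cut $\lambda>0$ has at most $n^{2j}$ cuts of weight at most $j\lambda$, for each integer $j\ge1$ (Karger and Stein, 1996). The total failure probability is therefore at most $3\sum_{j\ge1}n^{2j+2}n^{-25j}\le n^{-5}$. ∎

## 3 Local Step: Exploiting Switching Symmetry

In this section $\theta$ is known. We first make hostile edges exactly neutral. If $y_e=+1$, put $z_e=+1$. If $y_e=-1$, put $z_e=+1$ with probability $\theta/(1+\theta)$, and $z_e=-1$ otherwise. Then
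$$\mathbb E\,z_e=0\ \text{ for hostile } e,\qquad \mathbb E\,z_e=\mu:=\frac{2\theta}{1+\theta}\ge\theta\ \text{ for friendly } e.$$

To *switch* a set of nodes is to reverse the signs of all edges leaving it. Switching a whole group does not change the distribution of $z$. Suppose we fit a model with only two camps, using a method that respects switching. It will put two nodes from different groups in the same camp at most half of the time, whatever the graph. Repeating the fit on disjoint samples therefore gives a test with essentially no false positives.

> **Algorithm 1: Merge**
>
> **Input:** $t$ disjoint sets of nodes, called *blocks*; a set $F$ of edges between distinct blocks; weights $w_e>0$; a rate $q\in(0,1]$.
>
> 1. Let $\ell=\lceil80\log n\rceil$. Independently for each $e\in F$, with probability $q$, put $e$ in a uniformly random one of $\ell$ batches.
> 2. For each batch, draw independent uniform signs $s_P$ for the blocks. Maximize $\sum_e w_ez_es_Ps_QX'_{PQ}$ over positive semidefinite $t\times t$ matrices $X'$ with unit diagonal. The sum is over the batch, and $e$ joins $P$ to $Q$. Set $X_{PQ}=s_Ps_QX'_{PQ}$.
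> 3. *Accept* an edge of $F$ joining $P$ to $Q$ if $X_{PQ}>0$ in at least $3\ell/4$ batches.

Put $W=\sum_{e\in F}w_e^2$ and $p=q/\ell$. Step 2 may use any deterministic polynomial-time solver that receives only the coefficients of the objective and returns a feasible matrix within $\sqrt{tpW}$ of the optimum.

**Lemma 3 (One-sided merging).** *Suppose that the blocks are pure and that the input is chosen independently of $(z_e)_{e\in F}$. Then:*

*(a) With probability at least $1-n^{-8}$, no hostile edge is accepted.*

*(b) The expected total weight of the friendly edges of $F$ that are not accepted is at most*
$$\frac{28}{\theta}\sqrt{\frac{\ell\,t\,W}{q}}.$$

**Proof.** (a) Condition on the batches. Let $P$ lie in a group $C$, and let $Q$ lie outside $C$. In one batch, reverse $z_e$ on all edges leaving $C$, and reverse $s_{P'}$ for all blocks $P'\subseteq C$. The edges concerned are hostile, so this preserves the joint distribution of $z$ and $s$. It leaves the solver's input unchanged, and it negates $X_{PQ}$. Hence $\Pr(X_{PQ}>0)\le1/2$.

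The batches are disjoint, so these events are independent across batches. By Hoeffding's inequality, the pair $P,Q$ passes Step 3 with probability at most $e^{-\ell/8}\le n^{-10}$. A union bound over pairs proves (a).

(b) Fix a batch. Let $\xi_e=z_e$ if $e$ is in the batch, and $\xi_e=0$ otherwise. These variables are independent, and $\mathbb E\xi_e^2=p$. Their mean is $p\mu$ on friendly edges and $0$ on hostile edges.

Write $X_e$ for $X_{PQ}$. The matrix $X$ nearly maximizes $\sum_ew_e\xi_eX_e$ over the same feasible set. Comparing it with the all-ones matrix gives
$$p\mu\sum_{e\text{ friendly}}w_e(1-X_e)\ \le\ \sum_{e}w_e(\xi_e-\mathbb E\xi_e)(X_e-1)+\sqrt{tpW}.$$
The terms coming from $-1$ on the right have mean zero. Orient the edges arbitrarily. Grothendieck's inequality bounds the rest of the sum by
$$1.79\max_{a,b\in\{\pm1\}^t}\ \sum_{e=(P,Q)}w_e(\xi_e-\mathbb E\xi_e)a_Pb_Q .$$
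By symmetrization and the maximal inequality for $4^t$ Rademacher sums, this maximum has expectation at most
$$2\,\mathbb E\sqrt{2\log(4^t)\textstyle\sum_ew_e^2\xi_e^2}\ \le\ 3.34\sqrt{tpW}.$$
Thus $\mathbb E\sum_{e\text{ friendly}}w_e(1-X_e)\le7\mu^{-1}\sqrt{tW/p}$.

We always have $X_e\le1$, and an edge that is not accepted has $1-X_e\ge1$ in more than a quarter of the batches. Averaging over the batches proves (b). ∎

The lemma assumes nothing about the graph or the groups. With single nodes as blocks, unit weights and $q=1$, it identifies all but $O(\sqrt{n|E|\log n}/\theta)$ friendly edges in expectation, and with high probability it makes no false identification.

## 4 Going Global: Recovering Whole Groups

### 4.1 Merging across Scales

We now unite blocks along accepted edges and repeat with fresh edges. The error in Lemma 3 grows with the number of blocks, including blocks that have no friends left to find. We must therefore retire such blocks. The main point of the analysis is that a cohesive group never contains two retired blocks.

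Let
$$\Lambda=K_0\log n/\theta,\qquad R=\lceil14\log n\rceil,\qquad q=1/(4R).$$
For a block $P$, define
$$d_P=\max(\partial P,\Lambda^2),\qquad h_P=\Lambda\sqrt{d_P}/32 .$$

> **Algorithm 2: Clustering with Known Noise**
>
> Initially every node is an *active* block and every edge is *unread*. Repeat the following $R$ times, and then output the blocks. Steps 1–3 refer to the blocks and unread edges at the start of the round.
>
> 1. Independently, put each unread edge in a test sample with probability $q$, in a merge sample with probability $q$, and otherwise in neither.
> 2. For an active block $P$ and a set $Q$ disjoint from it, let $\hat f(P,Q)$ be the sum of $z_e/(q\mu)$ over the test edges between $P$ and $Q$. Link $P$ to each retired block $Q$ with $\hat f(P,Q)\ge2h_P$. Call $P$ *lively* if $\hat f(P,Q)\ge2h_P$ when $Q$ is the union of the other active blocks.
> 3. Run Merge on the active blocks and the unread edges between them, forming its batches from the merge sample. Give an edge between $P$ and $Q$ the weight $\min(d_P,d_Q)^{-1/2}$. Link the blocks joined by accepted edges.
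> 4. Unite linked blocks. A resulting block is active if all its constituents were active and lively. Otherwise it is *retired*. Mark both samples as read.

**Theorem 4 (Recovery with known noise).** *With probability $1-O(n^{-3})$, all blocks output by Algorithm 2 are pure, and every $\Lambda$-cohesive group is one of them.*

**Proof.** Condition on the history before a round, and suppose that all blocks are pure. The signs of the unread edges are independent of this history. Let $f(P,Q)$ be the number of unread friendly edges between $P$ and $Q$.

*Purity.* The sum $q\mu\hat f(P,Q)$ has mean $q\mu f(P,Q)$ and variance at most $qd_P$. Its terms are independent and bounded by $1$. By Bernstein's inequality, with probability at least $1-2n^{-8}$ it differs from its mean by at most
$$\sqrt{16qd_P\log n}+11\log n\le2\sqrt{d_P}.$$
For large $K_0$ we have $2\sqrt{d_P}/(q\mu)\le h_P$. Thus, with probability $1-O(n^{-6})$, every estimate in Step 2 satisfies
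$$|\hat f(P,Q)-f(P,Q)|\le h_P, \tag{2}$$
and Merge accepts no hostile edge. Call such a round *correct*. In a correct round, every link joins blocks with a friendly edge between them. So the blocks remain pure.

*Termination.* Suppose there are $t$ active blocks. Charging each edge to the end with smaller $d_P$ gives $W\le\sum_P\partial P/d_P\le t$.

Call an active block $P$ *missed* if it has at least $h_P$ unread friendly edges to other active blocks and none of them is accepted. These edges have total weight at least $h_P/\sqrt{d_P}=\Lambda/32$. Each edge meets two blocks, so Lemma 3(b) bounds the expected number of missed blocks by
$$\frac{64}{\Lambda}\cdot\frac{28\,t}{\theta}\sqrt{\ell/q}\ \le\ \frac t4 .$$
The last step holds for large $K_0$ because $\sqrt{\ell/q}=O(\log n)$.

After the round, at most $t/2$ active blocks have two or more constituents. An active block with one constituent was lively and met no accepted edge. If the round was correct, (2) shows that this block was missed.

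Let $t_r$ be the number of active blocks after round $r$, set to zero once an incorrect round has occurred. We have shown that $\mathbb E t_r\le\frac34\mathbb E t_{r-1}$, so $\mathbb Et_R\le n(3/4)^R\le n^{-3}$. With probability $1-O(n^{-3})$, all rounds are therefore correct and all final blocks are retired.

*Cohesive groups.* Each edge remains unread to the end independently, with probability $(1-2q)^R\ge1/2$. By (1) and Lemma 2, with probability at least $1-n^{-4}$, every split of every cohesive group keeps at least a quarter of its edges unread throughout. Assume this, together with the preceding event.

Fix a cohesive group $C$. For $P\subseteq C$, put $\nu(P)=e(P,V\setminus C)$. Call $P$ *major* if $P=C$ or $\nu(P)>\nu(C)/2$. Since $\nu$ is additive, at most one block in $C$ is major, and a block containing a major set is major. We claim that every retired block in $C$ is major.

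Suppose the claim holds at the start of a round. Let $P\subseteq C$ be an active block that is not major. Then $\partial P\le\partial(C\setminus P)$, and (1) gives $d_P=\partial P$. Cohesion now gives
$$f(P,C\setminus P)\ \ge\ \tfrac14\Lambda\sqrt{d_P}\ =\ 8h_P.$$
There is at most one retired block in $C$. So at least $4h_P$ of these edges go to that block, or at least $4h_P$ go to active blocks. By (2), $P$ is linked to the retired block or is lively.

A block that is retired after the round contains either a previously retired block, or an active block that was neither lively nor linked to a retired block. In both cases it contains a major set. This proves the claim.

At the end all blocks in $C$ are retired, and hence major. So there is only one. ∎

### 4.2 Removing Knowledge of the Noise

The symmetry in Section 3 requires the value of $\theta$. We can try all values on a fine grid, but wrong values may produce impure blocks. The next lemma removes them.

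**Lemma 5 (Validation).** *There is a polynomial-time test, not using $\theta$, with the following property. Let $U$ be a set of at least two nodes, chosen independently of the signs, and let $\lambda$ be the edge connectivity of $G[U]$. Except with probability $2|U|n^{-11}$, the test rejects $U$ if it is impure, and accepts $U$ if it is pure and $\lambda\ge(150\log n/\theta)^2$.*

**Proof.** Reject if $\lambda\le6\log n$. Otherwise put $\rho=6\log n/\lambda<1$ and $\delta=20\sqrt{\rho\log n}$.

Consider a multigraph with $t\ge2$ nodes obtained from $G[U]$ by contracting sets and removing loops. It has at least $\lambda t/2=3t\log n/\rho$ edges. Repeatedly delete an edge whose current effective resistance exceeds $\rho$.

At most $t-1$ of the deleted edges are bridges, and deleting a bridge does not change the number of maximal spanning forests. By Kirchhoff's formula, every other deletion multiplies this number by at most $1-\rho$. The number starts at no more than $n^{2(t-1)}$ and stays at least $1$. So there are at most
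$$(t-1)(1+2\log n/\rho)<3t\log n/\rho$$
deletions. Some edge survives. Its component $H$ is a connected subgraph in which every edge has effective resistance at most $\rho$.

Start with $G[U]$, find such an $H$, restore the deleted edges, and contract $H$. Continue until one node remains. This gives fewer than $|U|$ subgraphs $H$, none of which depends on the signs. For each of them, with incidence vectors $b_e$, put
$$L=\sum_{e\in H}b_eb_e^T,\qquad L_y=\sum_{e\in H}y_eb_eb_e^T.$$
The test accepts if $L_y\succeq2\delta L$ for every $H$.

Let $v_e=(L^{+})^{1/2}b_e$. Then $\|v_e\|^2\le\rho$ and $\sum_ev_ev_e^T\preceq I$. The independent centered matrices $(y_e-\mathbb Ey_e)v_ev_e^T$ have squares at most $4\rho\,v_ev_e^T$. By the matrix Hoeffding inequality (Tropp, 2012), their sum has norm at most $\delta$, except with probability $2n\exp(-\delta^2/(32\rho))\le2n^{-11}$. We may therefore assume that, for every $H$,
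$$-\delta L\preceq L_y-\mathbb EL_y\preceq\delta L .$$

If $U$ is pure, then $\mathbb EL_y=\theta L$. The stated bound on $\lambda$ gives $\theta\ge3\delta$, so the test accepts.

If $U$ is impure, take the first $H$ whose contraction creates an impure set. Its nodes are pure sets from at least two groups. Let $x$ be the indicator vector of those in one of these groups. Then $x^TLx>0$, and only hostile edges contribute to it. Hence $x^TL_yx\le(\delta-\theta)x^TLx$, and the test rejects. ∎

Combining Theorem 4 and Lemma 5 gives the main result.

**Theorem 6 (Square-root law).** *There is a randomized polynomial-time algorithm that receives only $G$ and the observed signs, and outputs a partition of $V$. For every graph, every partition into groups and every $\theta\in(0,1]$, with probability at least $1-1/n$:*

*(a) every output cluster is pure, and*

*(b) every $(K\log n/\theta)$-cohesive group is an output cluster.*

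**Proof.** Assign each edge independently to $E_1$ or $E_2$ with equal probability. By (1) and Lemma 2, with probability $1-O(n^{-4})$, each part contains at least a quarter of the edges of every split of every cohesive group. For large $K$, every such group is then $(K_0\log n/\theta)$-cohesive in $(V,E_1)$. Unless it is a single node, it also has edge connectivity at least $(150\log n/\theta)^2$ in $(V,E_2)$.

Run Algorithm 2 on $E_1$ for every $\theta'\in\{jn^{-6}:1\le j\le n^6\}$. One of these values satisfies $\theta\le\theta'\le\theta+n^{-6}$. The laws of the signs under $\theta$ and this $\theta'$ differ by at most $n^{-4}$ in total variation. By Theorem 4, this run outputs every cohesive group with probability $1-O(n^{-3})$.

Apply Lemma 5, using $E_2$, to all blocks with at least two nodes from all the runs. Their sizes sum to at most $n^7$, so the total failure probability is $O(n^{-4})$. Unite accepted blocks that intersect, and leave all other nodes as singletons. Every resulting cluster is pure. Every cohesive group lies inside a cluster, and therefore equals it. ∎

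For sign prediction, declare a pair positive exactly when it lies in one cluster. On the event of the theorem, every positive prediction is correct. So is every prediction involving a member of a cohesive group, whether or not the pair was observed.

### 4.3 Uniform, Power-Law and Spatial Sampling

**Corollary 7 (Sampling models).** *Let $\Lambda=K\log n/\theta$. Suppose that pairs are observed independently in one of the following ways. With probability at least $1-2/n$, the algorithm of Theorem 6 recovers every group $C$ that meets the stated condition.*

*(a) The pair $ij$ is observed with probability $a_ia_j/a(V)\le1$, where $a_i>0$ and $a(S)=\sum_{i\in S}a_i$. The condition is that $a_i\ge36\Lambda^2/\sigma^2$ for all $i\in C$, where $\sigma=a(C)/a(V)$.*

*(b) Each site of a square grid holds $n_0$ nodes. Pairs at equal or adjacent sites are observed with probability $p$, and no other pairs are observed. The condition is that $C$ has $\sigma n_0$ members at every site and $pn_0\ge180\Lambda^2/\sigma^2$.*

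**Proof.** By Lemma 2, it suffices to show that $C$ is $3\Lambda$-cohesive with respect to the expected counts.

(a) Name the sides of a split so that $a(S)\le a(T)$. Then $\bar e(S,T)\ge\sigma a(S)/2$ and $\bar\partial S\le a(S)$. Hence $\bar e(S,T)/\sqrt{\bar\partial S}\ge\sigma\sqrt{a(S)}/2\ge3\Lambda$.

(b) Put $g=\sigma n_0$. Assign each site to a side that holds at least half of its members of $C$. Name the sides so that $S$ receives at most half of the sites, say $s$ of them. Let $j$ count the members of $C$ whose side differs from that of their site.

At least $jg/2$ pairs within sites cross the split. By the isoperimetric inequality for the grid, at least $\sqrt s$ adjacent pairs of sites are assigned to opposite sides. Each of these contributes at least $g^2/2$ crossing pairs. Since $|S|\le j+gs$,
$$\bar e(S,T)\ge\frac{pg}{2}\bigl(j+g\sqrt s\bigr)\ge\frac{pg}{2}\sqrt{|S|}.$$
Also $\bar\partial S\le5pn_0|S|$, and the claim follows. ∎

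Part (a) includes the power-law sampling model that Chiang et al. studied experimentally. With equal $a_i$, it gives the bound of $O(\tau^2n\log^2n/\theta^2)$ expected samples for uniform sampling. In part (b), the normalized spectral gap tends to zero as the grid grows, yet the required degree has the same order.

## 5 Fully Global: Recovery from Connectivity Alone

Cohesion rules out narrow bottlenecks between large regions that have many hostile edges. We now show that such bottlenecks are harmless when the groups are formed independently of the graph.

The relevant notion is vertex connectivity. To see why edge connectivity is not enough, take two large cliques that share one node, with at least three equally likely groups. Within one clique, exchange two groups that do not contain the shared node. This changes the partition but changes the true sign of no edge.

We use the following result.

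**Theorem 8 (Vertex sampling; Censor-Hillel et al., 2017).** *Let $G$ be a $\kappa$-vertex-connected graph on $n$ nodes, and keep each node independently with probability $p$. If $\kappa p^2$ is at least a sufficiently large constant times $\log n$, then the induced subgraph has vertex connectivity $\Omega(\kappa p^2)$ with probability $1-e^{-\Omega(\kappa p^2)}$.*

**Theorem 9 (Recovery condition for random groups).** *Suppose that the nodes are assigned to groups independently from a common distribution in which every group has probability at least $\sigma$. Let $G$ be any fixed graph with vertex connectivity*
$$\kappa\ \ge\ \frac{K\log^3n}{\theta^2\sigma^4}.$$
*A randomized polynomial-time algorithm, given $\theta$ and $\sigma$, recovers all the groups with probability at least $1-1/n$.*

**Proof.** We cluster a random core of nodes, using fresh nodes in each round to carry information between its blocks. Let $R=\lceil14\log n\rceil$, $J=\lceil\log n\rceil+1$ and $D=\lceil K_1\log n/(\theta^2\sigma^3)\rceil$. We choose $K_1$ first and then $K$. Below, "with high probability" means with failure probability $O(n^{-6})$, including a union bound over nodes, groups and blocks. As in Theorem 4, the analysis stops at the first failure.

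*Preparation.* Independently, place each node in $V_0$ with probability $1/4$, in each of $V_1,\dots,V_R$ with probability $1/(4R)$, and in $V_*$ with probability $1/2$. Theorem 8 and Chernoff's bound give the following with high probability, for a multiple of four $\kappa_0=\Omega(\kappa)$.

- The graph $G[V_*]$ is $\kappa_0$-connected, and every node has at least $\kappa_0$ neighbors in $V_*$. Hence every superset of $V_*$ induces a $\kappa_0$-connected graph.
- Every node has at least $\kappa/8$ neighbors in $V_0$, and each group contains at least a $\sigma/2$ fraction of them.

We maintain a partition of $V_0$ into pure blocks, starting with singletons. A node outside $V_0$ is *close* to a block $P$ if $P$ contains at least a $\sigma/8$ fraction of its neighbors in $V_0$. It then has at least $\sigma\kappa/64$ edges to $P$. The majority of the signs $y_e$ on these edges tells, with high probability, whether the node belongs to the group of $P$.

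We apply this test only to nodes unused in earlier rounds. We may therefore analyze the process in which the test always gives the true answer and reads no signs. The actual process agrees with it except on the failure events of these tests.

Before round $r$, let $U_r=V\setminus(V_0\cup\dots\cup V_{r-1})$. The groups of the nodes in $U_r$ are independent of the history. Call a block *dominant* if fewer than $\kappa_0/4$ nodes of $U_r$ fail to be close to it. A block containing a dominant block is dominant in all later rounds. Each node is close to at most $8/\sigma$ blocks, so there are at most $16/\sigma$ dominant blocks.

Let $s$ be the number of nondominant blocks. If $s=0$, skip the round. Otherwise there are at most $17s/\sigma$ blocks in all, and we proceed in three steps.

*Step 1: choosing connectors.* For each nondominant block $P$, fix $u\in P$. Apply Menger's theorem in $G[U_r\cup\{u\}]$. It gives $\kappa_0/4$ paths from $u$, disjoint except at $u$, each stopping at its first node of $U_r$ that is not close to $P$. Call the last edge of each path a *connector* of $P$. Its *tail* is $u$ or a node close to $P$, and its *head* is not close to $P$.

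Now reveal $V_r$, and color the edges meeting $V_r$ red or blue uniformly at random. Keep a connector if it is red, its ends other than $u$ lie in $V_r$, and its tail belongs to the group of $P$. The last condition is decided by the majority test.

For a fixed $P$, connectors are kept independently, each with probability at least $\sigma/(32R^2)$. For large $K$ we have $\kappa_0\sigma/(128R^2)\ge2D$. So with high probability at least $D$ connectors are kept. Retain the first $D$, and link their tails to $P$. This selection does not depend on the groups of the heads of $P$'s connectors. With high probability, at least $\sigma D/2$ of its retained connectors are therefore friendly.

*Step 2: attaching heads.* For each node of $V_r$, choose $J$ disjoint random bundles of $D$ blue edges to $V_0$. With high probability there are enough blue edges, and every bundle has these two properties:

- It contains at least $\sigma D/3$ friendly edges.
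- It has at most $\sigma D/6$ edges into any block to which the node is not close.

Initially all heads of retained connectors are *pending*. For $j=1,\dots,J$, run Merge with unit weights and $q=1$. Its blocks are those of $V_0$ and the pending heads, and its edges are the $j$th bundles of these heads. If more than $\sigma D/6$ edges of a head are accepted, link the head along them. It is then no longer pending.

A head that stays pending has at least $\sigma D/6$ friendly edges that were not accepted. If $N$ heads are pending, Lemma 3(b) bounds the expected number that stay pending by
$$\frac{6}{\sigma D}\cdot\frac{28}{\theta}\sqrt{\ell\,(N+17s/\sigma)\,ND}\ \le\ \frac{N+s}{100},$$
for large $K_1$. The final number $N_*$ of pending heads thus satisfies $\mathbb EN_*\le100^{-J}n+s/99\le s/50$.

*Step 3: merging along connectors.* Unite along all the links. Call a nondominant block $P$ *idle* if it has not been united with another block of $V_0$.

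If the head of a connector of $P$ has any link, then it has a link to a block other than $P$. For links made in Step 1, this holds because the head is not close to $P$. For links made in Step 2, it follows from the second bundle property. So all retained connectors of an idle $P$ leave the enlarged block containing $P$.

Run Merge on these connectors, with unit weights and $q=1$. Its blocks are the enlarged blocks and the unlinked heads. There are at most $17s/\sigma+N_*$ blocks and at most $sD$ edges. These edges are red, so their signs are unread.

Each idle block has at least $\sigma D/2$ friendly connectors, and each edge meets two blocks. Given $N_*$, the expected number of idle blocks with no accepted connector is therefore at most
$$\frac{4}{\sigma D}\cdot\frac{28}{\theta}\sqrt{\ell\,(N_*+17s/\sigma)\,sD}\ \le\ \frac{N_*+s}{100}.$$
Unite along the accepted edges, and restrict the resulting partition to $V_0$. By Lemma 3(a), the blocks remain pure with high probability.

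*Progress.* A new nondominant block consists of old nondominant blocks. At most $s/2$ new blocks contain two or more of them. A new block containing just one comes from an idle block. That idle block either had no accepted connector or was united with an unlinked head. Distinct new blocks contain distinct heads, so there are at most $N_*$ of the latter kind. The expected new value of $s$ is at most
$$\frac s2+\frac{\mathbb EN_*+s}{100}+\mathbb EN_*\ \le\ \frac{3s}{4}.$$
With probability $1-O(n^{-3})$, all blocks are dominant after $R$ rounds.

*Completion.* For any two dominant blocks, at least $\kappa_0/2$ nodes of $U_{R+1}=V_*$ are close to both. If the two blocks lie in one group, then with high probability one of these nodes also lies in that group. Unite two blocks whenever some node of $V_*$ is close to both and passes both majority tests. The blocks are now exactly the sets $C\cap V_0$.

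Every other node has at least $\sigma\kappa/16$ edges to each of these sets, and the sets do not depend on the noise. Majority votes therefore assign all remaining nodes correctly with high probability. ∎

## 6 Computational Limits

The *planted clique hypothesis* concerns a random graph with edge probability $1/2$ on $2N$ vertices, to which a clique on a uniformly random set of $\lceil N^a\rceil$ vertices is added. It states that, for each fixed $a\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique of this size with probability at least $1/2$ for all large $N$.

The next result shows that the exponent in Theorem 6 is optimal under this hypothesis. The obstacle arises even when almost all ties of every node are friendly.

**Theorem 10 (Optimality of the square root).** *Assume the planted clique hypothesis. Fix $\eta\in(0,1/2)$ and $\beta>0$, and let $\epsilon=1/3$. No randomized polynomial-time algorithm outputs, with probability at least $2/3$ on every network, a partition that includes every group all of whose splits satisfy*
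$$e(S,T)\ \ge\ (\log n)^\beta\,\min(\partial S,\partial T)^{1/2-\eta}. \tag{3}$$
*This holds even for networks with three groups, polylogarithmic maximum degree, and at most one hostile edge at each node.*

**Proof.** Take $a=(1-\eta)/2$. Divide a planted clique instance into left and right halves, each indexed by $1,\dots,N$. With probability $1-o(1)$, each half contains at least $N^a/3$ clique vertices.

Let $\gamma=(\log N)^{2\beta+2}$. Take an expander $\Gamma$ on $N$ nodes with maximum degree $O(\gamma)$, in which every set of $j\le N/2$ nodes has at least $\gamma j$ outgoing edges. A random graph with average degree a large constant times $\gamma$ has these properties with probability $1-o(1)$.

Replace each vertex of the instance by a copy of $\Gamma$, so that $n=2N^2$. Give each edge inside a copy the sign $+1$ with probability $2/3$. For left $i$ and right $j$, join node $j$ of copy $i$ to node $i$ of copy $j$. If $ij$ is an edge of the instance, give this edge the sign $+1$ with probability $2/3$. Otherwise give it the sign $-1$.

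Let $C$ be the union of the copies of clique vertices. The other left copies form a second group, and the other right copies form a third. Given the clique, the signs are independent. They are positive with probability $2/3$ on friendly edges and $1/3$ on hostile edges. This is our model with $\epsilon=1/3$, and the stated degree bounds hold.

It remains to verify (3) for $C$. Given a split, assign each copy to a side that contains at least half of it. Name the sides so that $S$ receives at most half of the copies, say $s$ of them. Let $g$ count the nodes whose side differs from that of their copy. Then $|S|\le sN+g$.

At least $\gamma g$ edges inside copies cross the split. The copies in $C$ are joined as a complete bipartite graph, whose Laplacian spectral gap is at least $N^a/3$. So at least $sN^a/6$ edges join copies assigned to opposite sides. At most $g$ of these fail to cross the split, since each node meets only one edge between copies. For large $N$, this gives
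$$e(S,T)\ \ge\ (\gamma-1)g+\frac{sN^a}{6}\ \ge\ \frac\gamma2\bigl(g+sN^{1/2-\eta}\bigr)\ \ge\ \frac\gamma2|S|^{1/2-\eta}.$$

We also have $\partial S\le e(S,T)+|S|$. If $e(S,T)\le|S|$, then $e(S,T)\ge(\gamma/3)(\partial S)^{1/2-\eta}$. Otherwise $\partial S\le2e(S,T)$, and $e(S,T)\ge\gamma/2$ gives $e(S,T)\ge\sqrt{\gamma\,\partial S}/2$. In both cases (3) holds for large $N$.

An algorithm as in the statement would thus output $C$ with probability $2/3-o(1)$. Checking each output cluster would then reveal the clique. ∎

## 7 Related Work

Clustering a signed graph by minimizing disagreements is known as correlation clustering (Bansal et al., 2004). For random noise on the complete graph, Mathieu and Schudy (2010) showed how to reconstruct clusters of size $\Omega(\sqrt n)$. For uniform sampling, Chen et al. (2014) obtained the bound $O(\tau^2n\log^2n/\theta^2)$. Ailon et al. (2013) recovered large clusters in the presence of small ones, and Chen and Xu (2016) gave sharper bounds for clusters of equal size. Theorem 6 does not improve the best bounds for uniform sampling. It extends the square-root threshold, up to a logarithmic factor, to arbitrary observation graphs.

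The closest work on general graphs is that of Makarychev et al. (2015), who allow a more adversarial noise model than ours. They approximate the clustering objective on arbitrary graphs. They also recover the groups up to a small fraction of errors, under additional expansion and regularity assumptions. Our guarantee is exact, holds separately for each group, and allows poor expansion. Rao et al. (2026) study correlation clustering when the partial information is random.

A related literature concerns binary labels on general graphs. Abbe et al. (2014) give efficient exact recovery under a spectral gap condition. Globerson et al. (2014) study approximate recovery on grids and other families, Chen, Kamath, Suh and Tse (2016) treat graphs with locality, and Zheng and Honorio (2026) analyze spectral methods. Chen, Suh and Goldsmith (2016) give information-theoretic conditions for larger alphabets when noisy differences of labels are observed. Their conditions require the measurements to distinguish all possible differences. Under weak balance, an edge reports only whether two labels are equal.

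Several of our tools come from earlier work. The use of Grothendieck's inequality follows Makarychev et al. (2015) and Guédon and Vershynin (2016). Switching is a classical operation on signed graphs (Zaslavsky, 1982). Repeated contraction with fresh randomness is used in graph sketching (Ahn et al., 2012), and our test for lively blocks resembles the degree test of Kučera (1995). Lemma 5 uses the link between effective resistance and matrix concentration developed by Spielman and Srivastava (2011). The connectors in Section 5 adapt an idea of Censor-Hillel, Ghaffari and Kuhn (2014). Reductions from planted clique to dense subgraph problems appear in Hajek et al. (2015), and Theorem 10 places a simple reduction of this kind inside a sparse network. To our knowledge, the one-sided test of Lemma 3 and the retirement argument of Theorem 4 are new.

## 8 Conclusions and Future Work

We have given a condition under which a group in a noisy weakly balanced network can be recovered efficiently on an arbitrary observation graph. Across each split, the friendly edges must exceed the square root of the smaller boundary by a factor of order $\log n/\theta$. The exponent is optimal under the planted clique hypothesis. When the groups are assigned independently at random, sufficiently high vertex connectivity can replace this condition.

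Several questions remain. We have not determined the best logarithmic factor in Theorem 6, or the best powers of $\sigma$ and $\log n$ in Theorem 9. Cohesion is sufficient but is not necessary for every individual network, since Theorem 10 is a worst-case statement. Our switching argument also needs a common flip probability, and it would be useful to know whether the square-root law survives when reliability varies from edge to edge. Finally, our running times are polynomial but large. Lemma 3(a) holds for any solver, so faster matrix factorization methods can be used in Merge without losing its protection against false friendships. Whether they also satisfy Lemma 3(b) is left for future work.
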